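# Slow Deadbeat Switching of Generic Two-Mode Multi-Dimensional Systems with an Application to Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-mode multi-dimensional ($M^3D$) system loses information when its dimension drops. This paper determines what that loss can achieve under slow time-dependent switching, with no subsystem assumed stable. The setting is a linear system with two subsystems of dimensions $m<n$ and full-rank transition matrices. For almost every such system, a single switching signal with arbitrarily long dwell times can send all states to zero in finite time if and only if the two spectra have no common gap at an index $1,\dots,m$. In that case the least number of dimension expansions is exactly $\lfloor (m+1)^2/4\rfloor$, among signals with dwell times in $[\tau,e^{c\tau}]$, where $\tau$ is large and $c>0$ depends on the system. For sufficiently unstable subsystems, fewer expansions do not even give a contraction. As an application, a directed ring with an odd number $N$ of agents reaches exact consensus after $(N^2-1)/4$ well-timed visits of one substitute agent, for any linear agent dynamics and any positive gain. This number is optimal in the same range of dwell times.

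**Summary of main acronyms**

| Acronym | Meaning |
|---|---|
| $M^3D$ | Multi-mode multi-dimensional |
| MAS | Multi-agent system |
| TDADT | Transition-dependent average dwell time |
| GUPS | Globally uniformly practically stable |

## 1 Introduction

In an $M^3D$ system the dimension of the state changes with the active subsystem. Verriest's pseudo-continuous model [2] excludes passages through a lower dimension, because they destroy information. Xue, Tang, Ren and Qian [1] removed this restriction and proved practical and asymptotic stability under TDADT conditions. In their linear result, each unstable subsystem must be left quickly and followed by a stable one. They left the case of only unstable subsystems for future work. Later dwell-time criteria for dimension-varying systems [3,4] also draw their decay from the flows.

Classic switched systems can be stabilized without a stable subsystem [5]. One way is to rotate expanding directions into contracting ones, as in Leonov's low-frequency stabilization [6]. Bochi and Morris [7] determined how far small perturbations can reduce the lower spectral radius of a set of invertible matrices. The obstruction there is domination, which is characterized by invariant cones [8]. Both rotation and cones are used below.

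Products of invertible matrices, however, never vanish. For singular matrices, the existence of a zero product is the mortality problem, which is undecidable [9], even in dimension two [10]. Fixed-time stabilization results such as [11] use a control input. I know of no earlier result that determines how many switchings are needed to reach the origin by timing alone.

A similar question arises for open MASs. The consensus conditions of [1] need a gain large enough to make the connected topologies stable. Finite-time consensus has been obtained with nonlinear protocols [12] and, in open networks, with encoded messages [13]. Here the linear protocol of [1] is kept.

The main contributions are as follows.

1. For almost every linear two-mode $M^3D$ system with full-rank transitions, the least rank of the state transition matrix under slow switching is identified. Each attainable rank $r$ takes exactly $\lfloor(m-r+1)^2/4\rfloor$ expansions when the dwell times lie in $[\tau,e^{c\tau}]$ and $\tau$ is large (Theorem 1).
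2. When rank zero is attainable and the subsystems are sufficiently unstable, the same count is needed for any contraction in this range. This gives two-sided bounds on the best ultimate bound under non-vanishing impulses (Theorem 2).
3. For every odd $N\ge3$, an open MAS with $N$ permanent agents and two unweighted digraphs is shown to satisfy the hypotheses of Theorem 1, and to reach consensus in finite time (Theorem 3).

Section 2 gives the formulation and preliminaries. Section 3 proves the results for $M^3D$ systems, Section 4 treats open MASs, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is the all-ones vector, and $\wedge^jM$ is the $j$-th exterior power of $M$. Thus $\wedge^jM\neq0$ exactly when $\operatorname{rank}M\ge j$. Constants, including those in $O(\cdot)$, may depend on the system but not on $\tau$ or the switching signal.

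## 2 System formulation and preliminaries

### 2.1 System dynamics

Subsystems 1 and 2 have dimensions $n_1=m\geq1$ and $n_2=n>m$. The system is

$$\dot x=A_{\sigma(t)}x,\qquad x(t_k^+)=\Xi_{\sigma(t_k^+),\sigma(t_k^-)}\,x(t_k^-)+\Phi_k. \tag{1}$$

Here $t_k$ are the switching instants, and $\Xi_{2,1}\in\mathbb R^{n\times m}$ and $\Xi_{1,2}\in\mathbb R^{m\times n}$ have rank $m$. The basic case is the pure dimension variation of [1], $\Xi_{1,2}=\Xi_{2,1}^T=[I_m\ \ 0]$. The impulses $\Phi_k$ are zero except in Section 3.3.

**Definition 1.** A *round* consists of an expansion, a stay in subsystem 2, a reduction, and a stay in subsystem 1. A *schedule* of $L$ rounds with dwell times $u_1,s_1,\dots,u_L,s_L$ has the transition matrix

$$W=W_L\cdots W_1,\qquad W_l=e^{A_1s_l}\,\Xi_{1,2}\,e^{A_2u_l}\,\Xi_{2,1}.$$

The schedule is *deadbeat* if $W=0$.

Since $\Xi_{1,2}$ is onto and $\Xi_{2,1}$ is one-to-one, starting or ending in subsystem 2 would not lower the rank.

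### 2.2 Spectral gaps and standing assumptions

List the eigenvalues $\lambda_{\phi,i}$ of $A_\phi$ by nonincreasing real part $a_{\phi,i}$. In each conjugate pair, put the one with positive imaginary part first. When the eigenvalues are simple, let $V_\phi$ be a matrix of corresponding eigenvectors $v_{\phi,i}$, chosen real for real eigenvalues and conjugate for conjugate pairs. The entries of $V_\phi^{-1}x$ are the *eigen-coordinates* of $x$.

**Assumption 1.**

(a) Each $A_\phi$ has simple eigenvalues, and two of them have the same real part only if they are conjugate.

(b) For $j=1,\dots,m$, the $j$-th leading principal minors of $V_1^{-1}\Xi_{1,2}V_2$ and $V_2^{-1}\Xi_{2,1}V_1$ are nonzero. Their product is denoted by $d_j$.

**Definition 2.** An index $j$ is a *gap* of subsystem $\phi$ if $j\in\{0,n_\phi\}$ or $a_{\phi,j}>a_{\phi,j+1}$. The largest common gap in $\{0,\dots,m\}$ is denoted by $r_*$.

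At a gap $j$, the first $j$ eigenvalues and the remaining ones define complementary real invariant subspaces $E_\phi^{\le j}$ and $E_\phi^{>j}$.

Put $\phi_j=2$ if $m-j$ is even, and $\phi_j=1$ otherwise. For $r_*<j\le m$:

- $j$ is a gap of $\phi_{j-1}=\phi_{j+1}$;
- eigenvalues $j$ and $j+1$ of $\phi_j$ form a pair $a_j\pm\mathrm i\omega_j$ with $\omega_j>0$;
- $j-1$ and $j+1$ are gaps of $\phi_j$.

This follows by downward induction. The index $m$ is a gap of subsystem 1. If $j>r_*$ is a gap of one subsystem, it is not a gap of the other, and Assumption 1(a) gives the last two statements.

For these indices define

$$f_j(t)=2\operatorname{Re}\big(d_je^{\mathrm i\omega_jt}\big).$$

**Assumption 2.** There is $K>0$ such that, for distinct $j,j'\in(r_*,m]$ of equal parity,
$$|f_j(t)|+|f_{j'}(t)|\ge t^{-K}\quad\text{for all large }t.$$

**Proposition 1.** For fixed transition matrices of rank $m$, Assumptions 1 and 2 hold for Lebesgue-almost every $(A_1,A_2)$.

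**Proof.** Almost every matrix has simple spectrum. Write $A_\phi=Q_\phi D_\phi Q_\phi^{-1}$ with $Q_\phi$ real and $D_\phi$ in real block-diagonal normal form. The map $(Q_\phi,D_\phi)\mapsto A_\phi$ is a submersion. It therefore suffices to treat almost every $(Q_1,Q_2,D_1,D_2)$, for each of the finitely many block patterns.

Assumption 1(a) holds for almost every $(D_1,D_2)$. Each minor in (b) is a rational function of $(Q_1,Q_2)$ alone. It is not identically zero over complex invertible matrices, because the transition matrices have rank $m$. Hence it is nonzero for almost every real $(Q_1,Q_2)$.

Now fix all parameters except $\omega_{j'}$, which ranges over a compact subinterval of $(0,\infty)$. Let $z_1<z_2<\cdots$ be the positive zeros of $f_j$, an arithmetic progression. The set of $\omega_{j'}$ with $|f_{j'}(z_k)|<k^{-2}$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $\omega_{j'}$ belongs to only finitely many of these sets.

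If $z_k$ is the zero nearest to a large $t$, then $|f_j(t)|$ is at least a constant times $|t-z_k|$. Since $f_{j'}$ is Lipschitz, Assumption 2 follows with $K=3$. ∎

**Remark 1.** The condition $r_*=0$ says that the conjugate pairs of the two subsystems occupy the positions $(m,m+1),(m-1,m),\dots,(1,2)$ alternately. It holds on a nonempty open set of systems. Neither this condition nor the assumptions change when a multiple of the identity is added to either $A_\phi$. All eigenvalues may therefore lie arbitrarily far in the right half-plane.

### 2.3 Critical dwell times and invariant cones

From now on Assumptions 1 and 2 hold. Fix $g>0$ no larger than any positive difference $a_{\phi,i}-a_{\phi,i+1}$, and set

$$\eta=e^{-g\tau/3},\qquad c=\frac{g}{4K}.$$

**Definition 3.** For $r_*<j\le m$, a stay of length $t$ in subsystem $\phi_j$ is *$j$-critical* if $|f_j(t)|<\eta$.

For large $\tau$ and $t\in[\tau,e^{c\tau}]$ one has $t^{-K}\ge e^{-g\tau/4}>2\eta$. Assumption 2 then gives:

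$$\text{a stay of length in }[\tau,e^{c\tau}]\text{ is critical for at most one index.}\tag{2}$$

For $1\le j\le m$ define the normalized flow

$$F_{\phi,j}(t)=e^{-(a_{\phi,1}+\dots+a_{\phi,j})t}\,\wedge^je^{A_\phi t}.$$

It is diagonal in the basis of wedge products of eigenvectors. Let $\Pi_{\phi,j}$ be the coordinate projector onto $v_{\phi,1}\wedge\dots\wedge v_{\phi,j}$ in this basis.

If $j$ is a gap of $\phi$, then $\Pi_{\phi,j}=vw^T$ with $v,w$ real, $\|v\|=1$ and $w^Tv=1$. The vector $v$ represents the subspace $E_\phi^{\le j}$. For $t\ge\tau$,

$$F_{\phi,j}(t)=vw^T+O(\eta^3),\qquad w^TF_{\phi,j}(t)=w^T. \tag{3}$$

If $j>r_*$ and $\psi=\phi_j$, two diagonal entries dominate:

$$F_{\psi,j}(t)=e^{\mathrm i\omega_jt}\,\Pi_{\psi,j}+e^{-\mathrm i\omega_jt}\,\overline{\Pi}_{\psi,j}+O(\eta^3). \tag{4}$$

Let $j$ be a gap of $\phi$ and let $\psi$ be the other subsystem. A stay in $\psi$, together with its two transitions, acts through the bounded matrix

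$$Y_j(t)=(\wedge^j\Xi_{\phi,\psi})\,F_{\psi,j}(t)\,(\wedge^j\Xi_{\psi,\phi}).$$

By the definition of $d_j$, one has $w^T(\wedge^j\Xi_{\phi,\psi})\Pi_{\psi,j}(\wedge^j\Xi_{\psi,\phi})v=d_j$. Hence, for $t\ge\tau$,

$$w^TY_j(t)v=\begin{cases}f_j(t)+O(\eta^3),& j>r_*,\\ d_j+O(\eta^3),& j=r_*\geq1.\end{cases}\tag{5}$$

**Lemma 1.** Let $j\in\{1,\dots,m\}$ be a gap of $\phi$, and put
$$\mathcal K=\{y\ne0:\ \|y-(w^Ty)v\|\le\eta^{3/2}|w^Ty|\}.$$
Given $C_0$, the following holds for all large $\tau$. Suppose that $y\in\mathcal K$, $s\ge\tau$, and $Y$ is a real or complex matrix with $\|Y\|\le C_0$ and $|w^TYv|\ge\eta/2$. Then $y^+=F_{\phi,j}(s)Yy$ lies in $\mathcal K$, and $|w^Ty^+|\ge(\eta/4)|w^Ty|$.

**Proof.** Scale $y$ so that $w^Ty=1$. By (3),
$$|w^Ty^+|=|w^TYy|\ge\eta/2-O(\eta^{3/2})\ge\eta/4.$$
Also $y^+-(w^Ty^+)v=(F_{\phi,j}(s)-vw^T)Yy=O(\eta^3)$, whose norm is below $\eta^{3/2}\cdot\eta/4$ for large $\tau$. ∎

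## 3 Deadbeat stability of $M^3D$ systems

### 3.1 Removing one dimension

A *sweep from $r$* is a sequence of stays in $\phi_r,\phi_{r+1},\dots,\phi_m=2$, followed by the reduction $\Xi_{1,2}$. Informally, the stay in $\phi_j$ rotates one direction from position $j$ to position $j+1$, and the reduction then deletes it.

The next lemma makes this exact. Its proof prescribes the faster-growing components at the end of each stay and the slower-growing ones at the start, as in the boundary-value method of Shilnikov and Lin [14].

**Lemma 2.** Let $r_*<r\le m$, and let $G:E^{\le r}_{\phi_{r-1}}\to E^{>r}_{\phi_{r-1}}$ be linear with $\|G\|=O(\eta^{3/2})$. For all large $\tau$ there is a sweep from $r$ such that:

1. its dwell times $T_r,\dots,T_m$ lie in $[\tau,\tau+C]$, and the stay of length $T_j$ is $j$-critical;
2. it sends to zero a nonzero entry state of the form $\Xi_{\phi_r,\phi_{r-1}}(p+Gp)$.

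**Proof.** *Step 1: the transitions.* For $r-1\le j\le m$ write $\Xi_j=\Xi_{\phi_{j+1},\phi_j}$ and consider

$$J_j:E^{\le j+1}_{\phi_j}\times E^{>j}_{\phi_{j+1}}\to\mathbb R^{n_{\phi_{j+1}}},\qquad J_j(p,q)=\Xi_jp-q.$$

This map is onto because the $j$-th leading minor is nonzero (trivially so if $j=0$). Its kernel is therefore a line, spanned by a unit vector $\hat z_j=(\hat p_j,\hat q_j)$. Necessarily $\hat p_j\ne0$.

For $r\le j\le m$ let $\chi_j$ be the $j$-th eigen-coordinate in subsystem $\phi_j$. On real vectors, coordinate $j+1$ is its conjugate. The numbers

$$\alpha_j=\chi_j(\hat q_{j-1}),\qquad\beta_j=\chi_j(\hat p_j)$$

are nonzero. Indeed, if $\alpha_j=0$, the first $j$ eigen-coordinates of $\Xi_{j-1}\hat p_{j-1}$ vanish, although $\hat p_{j-1}$ lies in the span of the first $j$ eigenvectors. This contradicts Assumption 1(b). If $\beta_j=0$, then $\hat p_j$ lies in the span of the first $j-1$ eigenvectors, and the first $j$ eigen-coordinates of $\Xi_j\hat p_j$ vanish. This is the same contradiction.

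*Step 2: the equations.* The unknowns are $z_j=(p_j,q_j)$ in the domain of $J_j$, for $r-1\le j\le m$, and real angles $\theta_r,\dots,\theta_m$. Put $T_j=(\theta_j+2\pi k_j)/\omega_j$, with integers $k_j$ chosen below.

Let $\hat A_j=A_{\phi_j}-a_jI$. Let $P_j^+$ and $P_j^-$ be the spectral projectors onto $E_{\phi_j}^{\le j-1}$ and $E_{\phi_j}^{>j+1}$. For $r\le j\le m$ define

$$x_j^{\rm in}=q_{j-1}+e^{-\hat A_jT_j}P_j^+p_j,\qquad x_j^{\rm out}=p_j+e^{\hat A_jT_j}P_j^-q_{j-1}.$$

Also put $x_{r-1}^{\rm out}=p_{r-1}+Gp_{r-1}$ and $x_{m+1}^{\rm in}=q_m$. The latter is zero because $E_1^{>m}=\{0\}$. Consider

$$\begin{aligned}
\Xi_jx_j^{\rm out}-x_{j+1}^{\rm in}&=0 &&(r-1\le j\le m),\\
\chi_j(p_j)-e^{\mathrm i\theta_j}\chi_j(q_{j-1})&=0 &&(r\le j\le m),\\
\langle z_{r-1},\hat z_{r-1}\rangle-1&=0.
\end{aligned}\tag{6}$$

There are as many real equations as unknowns. The second line is equivalent to $x_j^{\rm out}=e^{\hat A_jT_j}x_j^{\rm in}$, since the $P_j^\pm$ components agree by construction. Thus, up to positive scalar factors, a solution of (6) is a trajectory of the sweep that ends at zero.

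*Step 3: solving the equations.* Write (6) as $H+R=0$, where $R$ collects the terms containing $G$ or $P_j^\pm$. The smooth map $H$ does not depend on $\tau$ or the $k_j$. The map $R$ is continuous, and it is $O(\eta^{3/2})$ on bounded sets as long as all $T_j\ge\tau$.

The equation $H=0$ says

$$z_j=b_j\hat z_j,\qquad b_{r-1}=1,\qquad b_j\beta_j=e^{\mathrm i\theta_j}b_{j-1}\alpha_j.$$

It has a solution with all $b_j>0$ and angles $\theta_j^*$. A null vector of the Jacobian there satisfies

$$\delta z_j=\delta b_j\,\hat z_j,\qquad \delta b_{r-1}=0,\qquad \frac{\delta b_j}{b_j}=\mathrm i\,\delta\theta_j+\frac{\delta b_{j-1}}{b_{j-1}}.$$

Taking real and imaginary parts shows that it is zero. So $H$ has a smooth local inverse.

Choose $k_j$ so that $T_j^*=(\theta_j^*+2\pi k_j)/\omega_j$ lies in $[\tau+1,\tau+1+2\pi/\omega_j]$. For large $\tau$, the map $H^{-1}\circ(-R)$ sends a small fixed closed ball around the solution into itself. By Brouwer's theorem, (6) has a solution, and it lies within $O(\eta^{3/2})$ of the center. In particular,
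$$T_j=T_j^*+O(\eta^{3/2}),\qquad x_r^{\rm in}=\hat q_{r-1}+O(\eta^{3/2})\ne0.$$

*Step 4: criticality.* It remains to show that $f_j(T_j^*)=0$, since then $|f_j(T_j)|=O(\eta^{3/2})<\eta$. Take $v,w$ for the gap $j$ of $\phi_{j-1}$, and write $\psi=\phi_j$.

The subspace represented by $v$ contains $\hat p_{j-1}$. Hence $(\wedge^j\Xi_{j-1})v=y\wedge\hat q_{j-1}$ for some $(j-1)$-vector $y$. The first $j-1$ eigen-coordinates of $\hat q_{j-1}$ vanish. The main term of (4) at $t=T_j^*$ therefore sends this vector to a multiple of

$$v_{\psi,1}\wedge\dots\wedge v_{\psi,j-1}\wedge 2\operatorname{Re}\big(e^{\mathrm i\theta_j^*}\alpha_jv_{\psi,j}\big).$$

Because $e^{\mathrm i\theta_j^*}\alpha_j$ is a real multiple of $\beta_j$, this is a multiple of $v_{\psi,1}\wedge\dots\wedge v_{\psi,j-1}\wedge\hat p_j$. The functional $w^T(\wedge^j\Xi_j)$ annihilates it, since the first $j$ eigen-coordinates of $\Xi_j\hat p_j$ vanish. Thus $f_j(T_j^*)=0$. ∎

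### 3.2 The least number of rounds

**Theorem 1.** Under Assumptions 1 and 2 there are $c,C,\tau_0>0$ such that the following hold for all $\tau\ge\tau_0$.

(a) Every schedule with dwell times at least $\tau$ has $\operatorname{rank}W\ge r_*$.

(b) Let $r_*\le r<m$. Every schedule with dwell times in $[\tau,e^{c\tau}]$ and $\operatorname{rank}W\le r$ has at least $\lfloor(m-r+1)^2/4\rfloor$ rounds.

(c) For each such $r$, some schedule with exactly this number of rounds and with dwell times in $[\tau,\tau+C]$ has $\operatorname{rank}W\le r$.

In particular, deadbeat schedules with arbitrarily long dwell times exist if and only if $r_*=0$. Their least number of rounds in the range $[\tau,e^{c\tau}]$ is then

$$\nu=\left\lfloor\frac{(m+1)^2}{4}\right\rfloor.$$

**Proof.** (a) Suppose $j=r_*\ge1$ and take $\phi=1$. By (5), Lemma 1 applies to every round. Starting from $y=v$ gives $\wedge^jW\ne0$.

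(b) Fix $j\in(r,m]$ with $m-j$ even. Then $j$ is a gap of subsystem 1 and $\phi_j=2$. Let $\kappa_j$ be the number of $j$-critical stays.

Let $P$ be the complex rank-one spectral projector of $A_2$ for $\lambda_{2,j+1}$. In each $j$-critical stay, replace $e^{A_2u}$ by $e^{A_2u}(I-P)$, and call the resulting product $\widetilde W$. Each replacement changes the product by a matrix of rank at most one, so

$$\operatorname{rank}(\widetilde W-W)\le\kappa_j. \tag{7}$$

The replacement removes the second term of (4). A modified stay therefore has $w^TYv=d_je^{\mathrm i\omega_ju}+O(\eta^3)$. An unmodified stay has $|w^TYv|\ge\eta-O(\eta^3)$, by (5). Lemma 1 now applies to every round of $\widetilde W$, so $\operatorname{rank}\widetilde W\ge j$. By (7), $\kappa_j\ge j-r$.

By (2), no stay is counted for two indices. Each round contains one stay in subsystem 2. Hence

$$L\ \ge\sum_{\substack{r<j\le m\\ m-j\text{ even}}}(j-r)=\left\lfloor\frac{(m-r+1)^2}{4}\right\rfloor.$$

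(c) Concatenate sweeps from $k=m,m-1,\dots,r+1$. Each sweep ends with a reduction. If the next one begins in subsystem 2, insert a stay in subsystem 1 with length in $[\tau,\tau+1]$ that is critical for no index. This is possible because the critical lengths in that interval have measure $O(\eta)$. Add such a stay after the last sweep as well.

The sweeps are chosen successively by Lemma 2. Consider the instant just before the switch into $\phi_k$ that starts the sweep from $k$. I claim that the range of the transition matrix at this instant contains the graph of a map $G$ as in Lemma 2, with $k$ in place of $r$.

For $k=m$ the range is $\mathbb R^m$ and $G=0$. For $k<m$, each earlier stay is critical either for no index or for an index larger than $k$. By (2), none is $k$-critical. Use Lemma 1 with $j=k$ and $\phi=\phi_{k-1}$, starting as follows.

- If $\phi=1$, start with $y=v$.
- If $\phi=2$, fix a real decomposable $y_0\in\wedge^k\mathbb R^m$ with $w^T(\wedge^k\Xi_{2,1})y_0=1$. It exists by Assumption 1(b). By (3), its image after the first stay lies in $\mathcal K$.

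In both cases, (5) and Lemma 1 show that the image at the instant considered lies in $\mathcal K$. It represents a real $k$-dimensional subspace of the range, and it is proportional to $v+O(\eta^{3/2})$. This subspace is therefore a graph over $E_\phi^{\le k}$. In a basis adapted to the splitting, the entries of $G$ are ratios of Plücker coordinates, so $\|G\|=O(\eta^{3/2})$. This proves the claim.

Lemma 2 now gives a sweep that annihilates a nonzero vector of the range at its entry. Each sweep thus lowers the rank by at least one, and finally $\operatorname{rank}W\le r$.

The sweep from $k$ contains $\lceil(m-k+1)/2\rceil$ stays in subsystem 2. The number of rounds is therefore
$$\sum_{i=1}^{m-r}\lceil i/2\rceil=\left\lfloor\frac{(m-r+1)^2}{4}\right\rfloor.\qquad∎$$

**Remark 2.** The count does not depend on $n$. Counting dimensions alone gives only $L\ge m/(n-m)$ for a deadbeat schedule. The quadratic bound arises because $j$ directions must cross from position $j$ to $j+1$, while a stay can serve only one value of $j$.

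**Remark 3.** Assumption 2 cannot be dropped from (b). Take $n=m+1$ and pure dimension variations. Let $A_1,A_2$ be block diagonal with strictly decreasing real parts from block to block. For each $j\le m$, let $A_{\phi_j}$ have a rotation block of frequency 1 in coordinates $(j,j+1)$. Assumption 1 holds and $r_*=0$.

A stay of length $\pi/2$ modulo $2\pi$ exchanges the two coordinates of all its rotation blocks at once, up to nonzero factors. This is the odd–even transposition network [15]. Every initial coordinate reaches position $m+1$ within $2m-1$ stays and is deleted. So $m$ rounds suffice, which is less than $\nu$ for $m\ge3$.

### 3.3 Contraction and non-vanishing impulses

Now allow impulses with $\|\Phi_k\|\le\bar\Phi$. As in [1], the system is GUPS if $\|x(t)\|$ is bounded by a class $\mathcal{KL}$ function of the initial norm and the elapsed time, plus a constant.

For a signal $\sigma$, let $\epsilon(\sigma)$ be the supremum of $\limsup_{t\to\infty}\|x(t)\|$ over initial states and impulses. Let $\underline a$ and $\bar a$ be the least and greatest real parts among the eigenvalues of $A_1$ and $A_2$.

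**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $r_*=0$, and
$$0<\gamma<\underline a-(m-1)(\bar a-\underline a).$$
There are $c,C,\tau_0>0$ such that the following hold for all $\tau\ge\tau_0$.

(a) Every schedule of duration $T$, with dwell times in $[\tau,e^{c\tau}]$ and fewer than $\nu$ rounds, has $\|W\|\ge e^{\gamma T}$.

(b) Every signal with dwell times in this range has $\epsilon(\sigma)\ge\bar\Phi\,e^{2(\nu-1)\gamma\tau}$.

(c) Periodic repetition of the deadbeat schedule of Theorem 1 makes (1) GUPS, with $\epsilon(\sigma)\le C\bar\Phi\,e^{4\nu\bar a\tau}$.

**Proof.** (a) Decrease $g$ so that $\gamma+g\le\underline a-(m-1)(\bar a-\underline a)$. The case $L=0$ is trivial. If $1\le L<\nu$, then by (2) some $j$ with $m-j$ even has $\kappa_j<j$.

For this $j$, (7) shows that $\|W\|$ is at least the distance from $\widetilde W$ to the matrices of rank below $j$. That distance is the $j$-th singular value of $\widetilde W$. Hence

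$$\|W\|\ge\frac{\|\wedge^j\widetilde W\|}{\|\widetilde W\|^{j-1}}.$$

Lemma 1 gives $\|\wedge^j\widetilde W\|\ge\|w\|^{-1}(\eta/4)^Le^{j\underline aT}$. Also $\|\widetilde W\|\le C_1^Le^{\bar aT}$. Therefore

$$\|W\|\ge(\eta/C_2)^Le^{(\gamma+g)T}.$$

For large $\tau$ one has $\eta/C_2\ge e^{-g\tau}$. Since $T\ge L\tau$, the claim follows.

(b) Apply an impulse at a reduction, and no other impulse until $\nu-1$ further rounds are complete. The stay in subsystem 1 just after the impulse contracts no vector, since $\underline a>0$ and $\tau$ is large. By (a), some impulse of norm $\bar\Phi$ thus contributes a vector of norm at least $\bar\Phi e^{2(\nu-1)\gamma\tau}$ to the state. For one of its two signs, the state itself is at least that large. Repeat this on disjoint time intervals.

(c) The transition matrix over any interval containing a complete copy of the schedule is zero. Any other interval has length at most $4\nu(\tau+O(1))$ and contains a bounded number of switchings. Its transition matrix has norm $O(e^{4\nu\bar a\tau})$. The initial state is therefore forgotten after two periods, and only a bounded number of impulses contribute at any time. ∎

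**Remark 4.** These signals need precise timing. The proof of (a) applies to any number of rounds if $\kappa_m=0$, and changing each dwell time by $O(\eta)$ achieves $\kappa_m=0$. Under the hypotheses of Theorem 2, exponentially small timing errors can thus destroy stability. The results describe the limit for individually designed signals, whereas the TDADT conditions of [1] certify whole classes of signals.

## 4 Application to consensus of open MASs

### 4.1 System formulation

As in [1], each agent present obeys

$$\dot\xi_i=S\xi_i-\varrho\sum_j a_{ij}(\sigma(t))(\xi_i-\xi_j),\qquad\xi_i\in\mathbb R^p,\quad\varrho>0, \tag{8}$$

with $a_{ij}\in\{0,1\}$. Let $N\ge3$ be odd. Agents $1,\dots,N$ are permanent and their states never jump. There are two digraphs.

- $\mathcal G_1$ is the directed ring in which agent $i$ listens to agent $i+1$ modulo $N$.
- In $\mathcal G_2$, a visitor takes the seat of agent $N$ in the ring, and agent $N$ is isolated.

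The visitor arrives with the current state of agent $N$. When it leaves, agent $N$ resumes its seat. The digraph $\mathcal G_2$ is disconnected.

### 4.2 An $M^3D$ interpretation

The errors $\xi_i-\xi_N$ form an $M^3D$ system with pure dimension variations. An arrival inserts a zero block, and a departure deletes that block.

Let $W$ be the transition matrix of a schedule of duration $T$ for $p=1$ and $S=0$. For general $S$ the transition matrix is $W\otimes e^{ST}$, which vanishes exactly when $W$ does. It thus suffices to study the scalar system, where $m=N-1$ and $n=N$.

**Proposition 2.** The scalar error system satisfies Assumptions 1 and 2, and $r_*=0$.

**Proof.** For $k=1,\dots,m/2$ put $\zeta_{2k-1}=e^{2\pi\mathrm ik/N}$ and $\zeta_{2k}=\bar\zeta_{2k-1}$. Let $y_l$ be the state in seat $l$ of the ring, and let $\bar y$ be the mean of these states. Define

$$z_i=\frac1N\sum_{l=1}^N\zeta_i^{-l}y_l\quad(1\le i\le m),$$

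and, in subsystem 2, $z_0=\xi_N-\bar y$. These are eigen-coordinates on the error spaces, with $\dot z_i=\varrho(\zeta_i-1)z_i$ and $\dot z_0=0$. They are already in the required order.

The pairs of subsystem 1 occupy positions $(1,2),(3,4),\dots,(m-1,m)$. Those of subsystem 2 occupy $(2,3),\dots,(m,m+1)$. This gives Assumption 1(a) and $r_*=0$.

Since $y_N=\bar y+\sum_{i\ge1}z_i$, an arrival sets $z_0=\sum_{i\ge1}z_i$. A departure replaces $y_N$ by $\xi_N$, which adds $(z_0-\sum_{i\ge1}z_i)/N$ to each of $z_1,\dots,z_m$. Hence

$$V_2^{-1}\Xi_{2,1}V_1=\begin{bmatrix}\mathbf 1^T\\ I_m\end{bmatrix},\qquad V_1^{-1}\Xi_{1,2}V_2=\begin{bmatrix}\tfrac1N\mathbf 1& I_m-\tfrac1N\mathbf 1\mathbf 1^T\end{bmatrix}.$$

The $j$-th leading minors are $(-1)^{j-1}$ and $(-1)^{j-1}/N$. For the second, add the first column to the others. Thus Assumption 1(b) holds, $d_j=1/N$, and

$$f_j(t)=\frac2N\cos\omega_jt,\qquad\omega_j=\varrho\sin\frac{2\pi\lceil j/2\rceil}{N}.$$

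For distinct $j,j'$ of equal parity, consider the algebraic number
$$\mu=\frac{\omega_{j'}}{\omega_j}=\frac{\sin(2\pi k'/N)}{\sin(2\pi k/N)},\qquad k\ne k',\quad 1\le k,k'\le m/2.$$
It is irrational. To see this, suppose it is rational. Then $1-e^{4\pi\mathrm ik'/N}$ equals $\mu(1-e^{4\pi\mathrm ik/N})$ times a root of unity.

Let $\zeta$ be a root of unity of odd order $d>1$. The $d$-th cyclotomic polynomial takes at 1 the value $\ell$ if $d$ is a power of the prime $\ell$, and the value 1 otherwise. So the geometric mean of the moduli of the conjugates of $1-\zeta$ is $\ell^{1/\varphi(d)}$ or 1, where Euler's function satisfies $\varphi(d)\ge2$.

Taking these means shows that $\mu$ is a quotient of two such numbers. Every prime then has exponent in $[-1/2,1/2]$ in $\mu$, which forces $\mu=1$. This requires $2(k+k')=N$, which is impossible for odd $N$.

Finally, put $h=|\cos\omega_jt|+|\cos\omega_{j'}t|$. There are odd integers $l,l'$ within $h$ of $2\omega_jt/\pi$ and $2\omega_{j'}t/\pi$, so $|\mu l-l'|\le(1+\mu)h$. Liouville's inequality for an irrational algebraic number of degree $D$ gives $|\mu l-l'|\ge c_\mu|l|^{1-D}$ with $c_\mu>0$. Since $l=O(t)$, Assumption 2 follows. ∎

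### 4.3 Finite-time consensus

**Theorem 3.** Let $N\ge3$ be odd, $\varrho>0$ and $S\in\mathbb R^{p\times p}$. There are $c,C,\tau_0>0$, depending only on $N$ and $\varrho$, such that the following hold for the open MAS of Section 4.1 and all $\tau\ge\tau_0$.

(a) Some schedule with $(N^2-1)/4$ visits and dwell times in $[\tau,\tau+C]$ brings the permanent agents into exact agreement from every initial state. The schedule does not depend on $S$.

(b) No schedule with fewer visits and dwell times in $[\tau,e^{c\tau}]$ does so.

**Proof.** Agreement from every initial state means $W\otimes e^{ST}=0$, that is, $W=0$. By Proposition 2, Theorem 1 applies with $m=N-1$ and $r=r_*=0$. It gives $\nu=\lfloor N^2/4\rfloor=(N^2-1)/4$. ∎

**Remark 5.** The approach of [1] needs the ring to be a stable subsystem, that is, $\varrho(1-\cos(2\pi/N))>\max_i\operatorname{Re}\lambda_i(S)$. Theorem 3 has no gain condition. Openness is essential here. With a fixed set of agents, every transition matrix of (8) is invertible, so no switching of the topology gives consensus in finite time.

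### 4.4 Example

Let $N=3$ and $\varrho=1$. A visit of length $u$ acts on $z=z_1\in\mathbb C\cong\mathbb R^2$ by

$$z\mapsto e^{\lambda u}z+\tfrac23\operatorname{Re}\big((1-e^{\lambda u})z\big),\qquad\lambda=-\tfrac32+\tfrac{\sqrt3}{2}\mathrm i.$$

This real-linear map has rank one when $1+2e^{3u/2}\cos(\sqrt3u/2)=0$, an equation with arbitrarily large roots. A stay in $\mathcal G_1$ of suitable length $s$ rotates the image onto the kernel. A second visit of length $u$ then gives exact consensus. The smallest positive values are $u\approx1.850$ and $s\approx1.670$.

For $N=5$, the sweeps use the indices $(4)$, $(3,4)$, $(2,3,4)$ and $(1,2,3,4)$. The six even entries are the six visits.

## 5 Conclusion

For generic linear two-mode $M^3D$ systems with $r_*=0$, dimension variation alone gives finite-time stabilization with arbitrarily long dwell times, however unstable the subsystems are. For large $\tau$ and dwell times in $[\tau,e^{c\tau}]$, the exact cost is $\lfloor(m+1)^2/4\rfloor$ rounds. An open MAS on an odd directed ring realizes this count.

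The lower bound is not proved for short dwell times or for stays in subsystem 2 longer than $e^{c\tau}$. The least number of rounds in those cases, and for more than two subsystems, remains open.

## References

[1] M. Xue, Y. Tang, W. Ren, F. Qian. Stability of multi-dimensional switched systems with an application to open multi-agent systems. arXiv:2001.00435.

[2] E. I. Verriest. Pseudo-continuous multi-dimensional multi-mode systems. *Discrete Event Dynamic Systems* 22, 2012.

[3] F. Liu, D. Cheng, X. Hu, T. Shen. On dimension-varying control systems: a universal state space approach. arXiv:2601.14839.

[4] P. Sekercioglu, A. Fontan, D. V. Dimarogonas. Stability of open multi-agent systems over dynamic signed digraphs. arXiv:2602.21738.

[5] W. Xiang, J. Xiao. Stabilization of switched continuous-time systems with all modes unstable via dwell time switching. *Automatica* 50, 2014.

[6] G. A. Leonov. Brockett's problem in the theory of stability of linear differential equations. *St. Petersburg Mathematical Journal* 13, 2002.

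[7] J. Bochi, I. D. Morris. Continuity properties of the lower spectral radius. *Proceedings of the London Mathematical Society* 110, 2015.

[8] J. Bochi, N. Gourmelon. Some characterizations of domination. *Mathematische Zeitschrift* 263, 2009.

[9] M. S. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics* 49, 1970.

[10] T. Quartz, I. O. Shevchenko, H. De Sterck, J. Liu. Mortality is undecidable for 2×2 integer matrices. arXiv:2611.06562.

[11] F. Picchiotti, T. Alves Lima, A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455.

[12] L. Wang, F. Xiao. Finite-time consensus problems for networks of dynamic agents. arXiv:math/0701724.

[13] H. W. Abrahamson, E. Wei. PrimeTime: a finite-time consensus protocol for open networks. arXiv:2304.09288.

[14] X.-B. Lin. Using Melnikov's method to solve Silnikov's problems. *Proceedings of the Royal Society of Edinburgh A* 116, 1990.

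[15] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, Section 5.3.4. Addison-Wesley.
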